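\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\tX}{\widetilde{\boldsymbol{X}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bth}{\boldsymbol{\theta}}

\title{\bf An Elementary Proof of the Excess Risk Bound\\ for Deep Multitask Rank Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang, Zhang and Ma (2026) state a nonasymptotic excess risk bound for a penalized, smoothed rank estimator based on a multitask SiLU network. Its approximation term has the exponent given by bit-extraction constructions for deep ReLU networks. We show that these constructions are unnecessary. An exact formula for the smoothed criterion removes the inverse bandwidth from the approximation term, after which an approximation rate with half the exponent is enough. We obtain that rate directly from Taylor's theorem, with all weights in $[-1,1]$. Under explicit regularity conditions, this gives a short proof of a sharper bound for every limit on the weights from one up to quasi-polynomial size. When the weights after the first layer are unrestricted, the same proof gives the bound with the pseudo-dimension of the network class as its complexity factor. In that case the published form of the factor remains conditional on a pseudo-dimension estimate that we do not prove.
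\end{abstract}

\section{Introduction}\label{sec:intro}

Rank-based criteria allow continuous and binary outcomes to be analyzed on one scale, because they use only the ordering of the responses. \citet{Li2026} combined the maximum rank correlation criterion of \citet{Han1987} with sigmoid smoothing, a multitask neural network and a group-Lasso penalty. Their main result, Theorem~1, bounds the expected excess risk by a constant multiple of
\begin{equation}\label{eq:source}
T\sqrt{\frac{SD\log S\,\log(n/a_n)}{n}}+Ta_n^{-1}(MN)^{-2\beta/p_s}+Ta_n\log a_n^{-1}+\lambda_n\sqrt p .
\end{equation}
Here $n$ is the sample size, $T$ is the number of tasks, and the targets are $\beta$-smooth functions of $p_s$ out of $p$ predictors. The network has $S$ parameters per task and depth $D$, the integers $M$ and $N$ govern its depth and width, $a_n$ is the bandwidth, and $\lambda_n$ is the penalty level.

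Existing bounds of this form draw on the theory of ReLU networks. The closest earlier work is \citet{Wang2024}, who treated a single task and noted that the inverse bandwidth can be avoided under a Lipschitz condition on the population criterion. In both papers, the architecture and the exponent $2\beta/p_s$ are those of \citet[Corollary~3.1]{Jiao2023}, which builds on the long bit-extraction construction of \citet{Lu2021}. That corollary concerns ReLU rather than SiLU and gives no bound on the weights. The factor $SD\log S$ matches the pseudo-dimension bound of \citet{Bartlett2019} for piecewise linear activations.

Another line of research supplies lighter tools. \citet{Clemencon2008} wrote the excess ranking risk as a weighted probability of misordering and handled its empirical version by the averaging device of \citet{Hoeffding1963}. \citet{Bartlett2006} showed that excess sigmoid risk controls excess classification risk linearly. In approximation theory, \citet{Yarotsky2017} joined Taylor polynomials by a partition of unity, and \citet{DeRyck2021} and \citet{Liu2026} developed versions for smooth activations. Finite differences of a smooth activation produce products \citep{Mhaskar1996,Lin2017}, and a sum of neurons can be accumulated along a narrow network \citep{Kidger2020}. We use all of these ideas.

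In this work, we observe that the lighter tools suffice. An approximation error $\delta$ costs only $O(\delta+a_n)$ in the smoothed criterion, while
\begin{equation}\label{eq:amgm}
2(MN)^{-\beta/p_s}\le a_n^{-1}(MN)^{-2\beta/p_s}+a_n .
\end{equation}
It is therefore enough to reach $\delta\asymp(MN)^{-\beta/p_s}$, which requires only a bounded number of neurons for each cell of a grid. No approximation or capacity theorem for neural networks is invoked. Beyond calculus, the proof uses symmetrization, the maximal inequality for a finite class and, for unrestricted weights, Sauer's lemma.

Two qualifications concern the scope of the result. First, the regularity conditions and proofs of \citet{Li2026} are in a supplement that was not available to us. We state our own conditions as Assumption~\ref{as:reg} and cannot confirm that theirs imply them. Second, their theorem bounds only the first-layer weights explicitly, although the text after it speaks of bounded weight norms in general. We prove \eqref{eq:source} when all weights are bounded, even by a limit that grows quasi-polynomially. When only the first layer is bounded, we prove \eqref{eq:source} with the pseudo-dimension $V$ in place of $SD\log S$. We know of no proof that $V\lesssim SD\log S$ for SiLU networks with unrestricted weights, so under this reading our result falls short of \eqref{eq:source} by that estimate.

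\section{Method}\label{sec:method}

\subsection{Multitask Transformation Model}

The data $Z_i=(\bx_i,y_{1i},\ldots,y_{Ti})$, $i=1,\ldots,n$, are $n\ge2$ independent copies of $(\bX,Y_1,\ldots,Y_T)$, where
\begin{equation}\label{eq:model}
Y_t=\mathcal D_t\big(f_t^*(\bX)+\epsilon_t\big),\qquad t=1,\ldots,T .
\end{equation}
Each $\mathcal D_t$ is nondecreasing and each $\epsilon_t$ is independent of $\bX$. A tilde marks an independent copy, and $\Delta_f=f(\bX)-f(\tX)$. With $s(\zeta;a)=1/(1+e^{-\zeta/a})$, the population criteria for task $t$ are
\[
H^t(f)=\E\{I(Y_t>\widetilde Y_t)I(\Delta_f>0)\},\qquad
H^t_a(f)=\E\{I(Y_t>\widetilde Y_t)\,s(\Delta_f;a)\}.
\]
For $\bff=(f_1,\ldots,f_T)$, put $H_T(\bff)=\sum_tH^t(f_t)$ and $H_{a,T}(\bff)=\sum_tH^t_a(f_t)$.

\subsection{Deep Smoothed Rank-based Estimation}

Let $\sigma(\zeta)=\zeta/(1+e^{-\zeta})$ be the SiLU activation. Task $t$ uses the network
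\[
f_{\theta_t}=\mathcal L_D^t\circ\sigma\circ\cdots\circ\mathcal L_1^t\circ\sigma\circ\mathcal L_0 ,
\]
in which the maps $\mathcal L$ are affine and $\mathcal L_0(\bx)=\mathbf W_0\bx+\boldsymbol b_0$ is common to all tasks. As in \citet{Li2026}, the number of hidden layers and their width are
\begin{align*}
D&=21(\lfloor\beta\rfloor+1)^2M\lceil\log_2(8M)\rceil+2p_s+1,\\
\widetilde W&=38(\lfloor\beta\rfloor+1)^23^{p_s}p_s^{\lfloor\beta\rfloor+1}N\lceil\log_2(8N)\rceil
\end{align*}
for positive integers $M$ and $N$. The number of weights and biases in one such network is $S$.

Fix $B,C_0>0$ and $1\le R\le\infty$. The class $\mathcal F_{\bth}$ consists of the networks $\bff_{\bth}=(f_{\theta_1},\ldots,f_{\theta_T})$ with $\max_t\|f_{\theta_t}\|_\infty\le B$, with $\|\mathbf W_0\|_F\le C_0$, and with every weight and bias at most $R$ in absolute value. The choice $R=\infty$ leaves the later layers unrestricted. Let $\mathcal G$ be the set of single-task components of members of $\mathcal F_{\bth}$. Its pseudo-dimension $V$ is the VC dimension of the sets $\{(\bx,u):f(\bx)>u\}$, $f\in\mathcal G$.

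For $0<a_n\le1/2$ and $\lambda_n\ge0$, define
\begin{align*}
H^t_{n,a}(f)&=\frac1{n(n-1)}\sum_{i\ne j}I(y_{ti}>y_{tj})\,s\big(f(\bx_i)-f(\bx_j);a\big),\\
L_n(\bff_{\bth})&=-\sum_{t=1}^TH^t_{n,a_n}(f_{\theta_t})+\lambda_n\mathcal P(\bff_{\bth}),
\qquad \mathcal P(\bff_{\bth})=\sum_{j=1}^p\|\mathbf W_0(j)\|_2,
\end{align*}
where $\mathbf W_0(j)$ is the $j$-th column of $\mathbf W_0$. The estimator $\hat\bff=(\hat f_1,\ldots,\hat f_T)$ is any measurable choice in $\mathcal F_{\bth}$ that minimizes $L_n$ to within $1/n$. Exact minimizers are included whenever they exist.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Conditions and Comparison of the Criteria}

The results are stated in this section and proved in the appendices. The first two assumptions are those of \citet{Li2026}.

\begin{assumption}\label{as:support}
The predictor $\bX$ takes values in $[0,1]^p$.
\end{assumption}

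\begin{assumption}\label{as:holder}
Each $f_t^*$ depends only on $x_1,\ldots,x_{p_s}$ and belongs to $\mathcal H^\beta([0,1]^{p_s},B_0)$. That is, with $r=\lceil\beta\rceil$, its derivatives of order less than $r$ are bounded by $B_0$, and those of order $r-1$ are H\"older continuous with exponent $\beta-r+1$ and constant $B_0$.
\end{assumption}

Let $\pi_t(\bX,\tX)=\PP(Y_t>\widetilde Y_t\mid\bX,\tX)$ and $\eta_t=\pi_t(\bX,\tX)-\pi_t(\tX,\bX)$, and write $u^+=\max(u,0)$.

\begin{assumption}\label{as:reg}
There is a constant $\kappa$ such that, for every $t$,\\
(i) $\E\{\eta_t^+I(\Delta_{f_t^*}\le u)\}\le\kappa u$ for all $u\ge0$;\\
(ii) $\PP(\Delta_f=0)\le\kappa\,\E\{|\eta_t|I(\Delta_f=0)\}$ for all $f\in\mathcal G$.
\end{assumption}

Part (i) is a margin condition. It holds if either $\epsilon_t$ or $f_t^*(\bX)$ has a bounded density. Part (ii) deals with tied scores, to which $H^t$ gives no credit and $H^t_a$ gives half credit. It is trivial when ties have probability zero, and it holds if $\bX$ has a density and $\E|\eta_t|\ge1/\kappa$. Appendix~A verifies these claims and also allows discrete predictors.

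\begin{proposition}\label{prop:compare}
Under Assumption~\ref{as:reg}, for each $t$ there is a number $\bar H^t$ that bounds $H^t$ and every $H^t_a$ from above and has the following properties for all $a>0$.\\
(i) For every $f\in\mathcal G$, $\ \bar H^t-H^t(f)\le2(1+\kappa)\{\bar H^t-H^t_a(f)\}$.\\
(ii) For every measurable $g$, $\ \bar H^t-H^t_a(g)\le\kappa(2\|g-f_t^*\|_\infty+a)$.
\end{proposition}

Part (i) passes from the smoothed criterion to the unsmoothed one with no additive error. Part (ii) treats approximation and smoothing together, and so avoids the Lipschitz constant $1/(4a)$ of the sigmoid.

\subsection{Excess Risk Bounds}

The constants in $\lesssim$ and $O(\cdot)$ depend only on $\beta,p_s,B_0,B,C_0$ and $\kappa$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:support}--\ref{as:reg} hold, let $B\ge\max\{B_0,1\}$ and $1\le R\le\infty$, and put
\[
\mathcal C_n=\min\big\{SD\log(nSR/a_n),\ V\log(n/a_n)\big\}.
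\]
Then
\[
\E\{H_T(\bff^*)-H_T(\hat\bff)\}\lesssim T\sqrt{\mathcal C_n/n}+T(MN)^{-\beta/p_s}+Ta_n+\lambda_n .
\]
The same bound holds for $\E\{H_{a_n,T}(\bff^*)-H_{a_n,T}(\hat\bff)\}$.
\end{theorem}

By \eqref{eq:amgm}, the last three terms are at most a constant multiple of the last three terms of \eqref{eq:source}. They contain neither $a_n^{-1}$ nor $\sqrt p$. Comparing the first terms gives the following corollary.

\begin{corollary}\label{cor:source}
Under the conditions of Theorem~\ref{thm:main}, both expected excess risks are bounded by a constant multiple of \eqref{eq:source} in each of the following cases.\\
(i) $1\le R\le(n/a_n)^{c\log S}$ for a constant $c$. This includes every fixed $R\ge1$.\\
(ii) $R=\infty$ and $V\le cSD\log S$ for a constant $c$.\\
The multiple may depend on $c$.
\end{corollary}

For example, fix $R<\infty$, $T$ and $N$. Take $M\asymp n^{p_s/(2\beta+2p_s)}$ and $a_n\asymp\lambda_n\asymp n^{-\beta/(2\beta+2p_s)}$, and suppose that $p\lesssim M$. Then $S\asymp D\asymp M\log M$, and Theorem~\ref{thm:main} gives the rate $n^{-\beta/(2\beta+2p_s)}\log^{3/2}n$. Corollary~1(i) of \citet{Li2026} has the same power of $n$ with $\log^4n$.

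\section{Discussion}\label{sec:discussion}

We have derived the excess risk bound from one identity for the population criterion, one explicit network and one counting argument. The simplification comes from the slack in \eqref{eq:source}: its second and third terms together are never of smaller order than $T(MN)^{-\beta/p_s}$, so a finer approximation theorem is not needed to prove it.

The remaining question is the size of $V$ when $R=\infty$. It is finite, since the method of \citet{Karpinski1997} gives $V\lesssim(SD\widetilde W)^2$; see also \citet{Ding2026} for SiLU networks. Theorem~\ref{thm:main} thus gives an unconditional bound in this case too, but with a larger stochastic term than \eqref{eq:source}. We have not addressed the variable-selection results of \citet{Li2026}.

\appendix

\section*{Appendix A. Sufficient Conditions for Assumption~\ref{as:reg}}

We drop the index $t$. Under \eqref{eq:model}, $\pi(\bX,\tX)=Q(f^*(\bX),f^*(\tX))$, where
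\[
Q(u,v)=\PP\{\mathcal D(u+\epsilon)>\mathcal D(v+\tilde\epsilon)\}
\]
is nondecreasing in $u$ and nonincreasing in $v$. Hence $\eta>0$ implies $\Delta_{f^*}>0$. If $f^*(\bX)$ has a density bounded by $c$, part (i) follows from $\eta\le1$ and $\PP(0<\Delta_{f^*}\le u)\le cu$. Suppose instead that $\epsilon$ has a density bounded by $c$. Given $\tilde\epsilon$, the event defining $Q$ asks $u+\epsilon$ to lie in a half-line, so $Q$ is $c$-Lipschitz in $u$, and likewise in $v$. Thus $|\eta|\le2c|\Delta_{f^*}|$, and part (i) holds with $\kappa=2c$.

For part (ii), split $\bX$ into two blocks $\bX'$ and $\bX''$, of which the second may be empty. Suppose that $\bX'$ has a conditional density given $\bX''$ and that $\E(|\eta|\mid\bX'',\tX'')\ge1/\kappa$. Given $(\bX'',\tX'')$, the difference $\Delta_f$ is a real-analytic function of $(\bX',\tX')$, so it vanishes either identically or on a Lebesgue null set. Therefore $I(\Delta_f=0)$ is almost surely a function of $(\bX'',\tX'')$, and conditioning gives part (ii).

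\section*{Appendix B. Proof of Proposition~\ref{prop:compare}}

Again drop $t$. Write $\pi=\pi(\bX,\tX)=\mu+\eta^+$, where $\mu=\min\{\pi(\bX,\tX),\pi(\tX,\bX)\}$, and set $\bar H=\E\mu/2+\E\eta^+$. Exchanging $\bX$ and $\tX$ preserves $\mu$ and changes the signs of $\eta$ and $\Delta_f$. Hence, for any bounded $\psi$ with $\psi(u)+\psi(-u)=1$, we have $\E\{\mu\psi(\Delta_f)\}=\E\mu/2$, and so
\[
\bar H-\E\{\pi\psi(\Delta_f)\}=\E\{\eta^+\psi(-\Delta_f)\}.
\]
Taking $\psi=s(\cdot\,;a)$ and then $\psi=\psi_0$, where $\psi_0(u)=I(u>0)+I(u=0)/2$, gives
\begin{align}
\bar H-H_a(f)&=\E\{\eta^+s(-\Delta_f;a)\},\label{eq:smooth}\\
\bar H-H(f)&=\E\{\eta^+\psi_0(-\Delta_f)\}+\tfrac12\E\{\pi I(\Delta_f=0)\}.\label{eq:sharp}
\end{align}
Both right-hand sides are nonnegative, so $\bar H$ is an upper bound.

For $f\in\mathcal G$, Assumption~\ref{as:reg}(ii) and the same exchange bound the last term of \eqref{eq:sharp} by $\kappa\E\{\eta^+I(\Delta_f=0)\}$. Thus \eqref{eq:sharp} is at most $(1+\kappa)\E\{\eta^+I(\Delta_f\le0)\}$. Since $I(u\le0)\le2s(-u;a)$, part (i) follows from \eqref{eq:smooth}.

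For part (ii), let $\delta=\|g-f^*\|_\infty$, and let $L$ be an independent standard logistic variable, so that $s(u;a)=\PP(-aL\le u)$. Since $\Delta_g\ge\Delta_{f^*}-2\delta$, identity \eqref{eq:smooth} and Assumption~\ref{as:reg}(i) give
\[
\bar H-H_a(g)\le\E\{\eta^+I(\Delta_{f^*}\le2\delta+aL)\}\le\kappa\,\E(2\delta+aL)^+\le\kappa(2\delta+a\log2).\tag*{\qed}
\]

\section*{Appendix C. Proof of Theorem~\ref{thm:main}}

Write $a=a_n$, $d=p_s$, $m=MN$ and $r=\lceil\beta\rceil$.

\subsection*{C.1\quad Approximation Error}

\begin{lemma}\label{lem:approx}
There is a nonrandom $\boldsymbol g=(g_1,\ldots,g_T)\in\mathcal F_{\bth}$, with all weights and biases in $[-1,1]$, such that $\mathcal P(\boldsymbol g)\le2d$ and $\max_t\|g_t-f_t^*\|_\infty\lesssim m^{-\beta/d}$.
\end{lemma}

\begin{proof}
We may assume that $m$ exceeds any given constant, since otherwise the zero network will do. Fix a task and regard $f=f_t^*$ as a function on $[0,1]^d$.

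\emph{Step 1: a partition of unity.} For an integer $k\ge1$ and $u\in[0,k]$, put $\chi_0=1$, $\chi_{k+1}=0$ and
\[
\chi_i(u)=\sigma(u-i+1)-\sigma(u-i)\quad(1\le i\le k),\qquad
\phi_i=\chi_i-\chi_{i+1}\quad(0\le i\le k).
\]
The $\phi_i$ sum to one. If $\sigma(u)$ were replaced by $u^+$, then $\phi_i$ would be the hat function $(1-|u-i|)^+$. Since $|\sigma(u)-u^+|\le|u|e^{-|u|}\le e^{-|u|/2}$, it follows that $|\phi_i(u)|\lesssim e^{-|u-i|/2}$. The products $\Phi_\nu(\bx)=\prod_{j=1}^d\phi_{\nu_j}(kx_j)$, $\nu\in\{0,\ldots,k\}^d$, therefore satisfy
\begin{equation}\label{eq:pou}
\sum_\nu\Phi_\nu(\bx)=1,\qquad\sum_\nu|\Phi_\nu(\bx)|\big(1+\|k\bx-\nu\|_2^\beta\big)\lesssim1 .
\end{equation}
Let $P_\nu$ be the Taylor polynomial of $f$ of degree $r-1$ at $\nu/k$. Then $|f(\bx)-P_\nu(\bx)|\lesssim\|\bx-\nu/k\|_2^\beta$, so \eqref{eq:pou} gives $\|f-\sum_\nu\Phi_\nu P_\nu\|_\infty\lesssim k^{-\beta}$.

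Expanding each $P_\nu$ in monomials writes $\sum_\nu\Phi_\nu P_\nu$ as a linear combination, with coefficients $O(1)$, of $O(k^d)$ products $z_1\cdots z_q$, where $q=d+r-1$. The first $d$ factors are the $\phi_{\nu_j}(kx_j)$, and each remaining factor is a coordinate of $\bx$ or the constant $1$. By \eqref{eq:pou}, the absolute values of these products sum to $O(1)$.

\emph{Step 2: products.} As $\sigma$ is analytic and not a polynomial, there is $b\in[0,1/2]$ with $\sigma^{(q)}(b)\ne0$. Put $\tau=k^{-r}$. Applying the fundamental theorem of calculus in each of $q$ variables gives
\[
\sum_{e\in\{0,1\}^q}(-1)^{q-|e|}\sigma(b+\tau e^\top z)=\tau^qz_1\cdots z_q\int_{[0,1]^q}\sigma^{(q)}(b+\tau v^\top z)\,dv ,
\]
where $|e|=\sum_je_j$. The factors $z_j$ are bounded, so the left-hand side divided by $\tau^q\sigma^{(q)}(b)$ equals $z_1\cdots z_q\{1+O(\tau)\}$. Substituting this for every product in Step~1 changes the sum by $O(\tau)$, and $\tau\le k^{-\beta}$. We obtain, for a constant $C_1\ge1$,
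\[
g=\sum_{l=1}^K\gamma_l\,\sigma\big(b+\tau e_l^\top z^{(l)}\big),\qquad
K\le C_1k^d,\quad|\gamma_l|\le C_1k^{rq},\quad\|g-f\|_\infty\lesssim k^{-\beta}.
\]
Choose $k=\lfloor(m/C_1)^{1/d}\rfloor$. Then $K\le m$, the error is $O(m^{-\beta/d})$, and $|\gamma_l|\le m^{r^2}$ because $q\le dr$. Multiplying $g$ by $B_0/(B_0+\|g-f\|_\infty)$ ensures that $\|g\|_\infty\le B_0\le B$ and at most doubles the error.

\emph{Step 3: the network.} Say that a layer \emph{holds} $v$ if $v$ is a linear combination, with coefficients in $[-1,1]$, of neurons of that layer reserved for $v$. The SiLU function satisfies the exact identity
\[
\sigma(v)-\sigma(-v)=v .
\]
So if one layer holds $v$, the next can hold $v$ with two neurons. With $2N$ copies of this pair it can hold $cv$ for any $c\in[0,2N]$. Since $(2N)^M\ge m$, a stack of $M$ such layers multiplies $v$ by any chosen factor in $[0,m]$. Now arrange the layers as follows.
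\begin{enumerate}
\item The shared layer holds $\varepsilon x_1,\ldots,\varepsilon x_d$ and $1$, where $\varepsilon=\min\{1,C_0/\sqrt{2d}\}$. It does not depend on the task, and it has $\|\mathbf W_0\|_F\le C_0$ and penalty $\sqrt2\,\varepsilon d\le2d$.
\item The next $2M$ layers turn these values into $kx_1,\ldots,kx_d$ and $k$. This is possible because $k/\varepsilon\le m^2$ for large $m$.
\item Then come $M$ pairs of layers, which pass on these $d+1$ values and a running sum. Each pair evaluates at most $N$ terms of $g$. For each term, the first layer computes the at most $3d$ neurons $\sigma\{kx_j-(i/k)k\}$, with $0\le i\le k$, that appear in its factors $\phi_{\nu_j}(kx_j)$. Then $e_l^\top z^{(l)}$ is an affine function of this layer with coefficients at most $2q$ in absolute value. The second layer computes $\sigma(b+\tau e_l^\top z^{(l)})$, whose weights and bias lie in $[-1,1]$ once $\tau\le1/(4q)$. This neuron joins the running sum with coefficient $\gamma_l/m^{r^2}$.
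\item A further $r^2M$ layers multiply the final sum by $m^{r^2}$, which gives $g$.
\end{enumerate}
This uses $1+(4+r^2)M\le D$ hidden layers, each of width at most
\[
\max\{4N(d+1),\ 2(d+2)+3dN\}\le9dN\le\widetilde W .
\]
Any spare layers pass $g$ on to the output, and spare neurons receive zero weights.
\end{proof}

\subsection*{C.2\quad Stochastic Error}

We use three standard facts \citep[see][Section~3]{Boucheron2005}. Let $\xi_1,\xi_2,\ldots$ be independent uniform signs. First, for independent and identically distributed $U_i$, independent of the signs, and a bounded class of functions $h$,
\[
\E\sup_h\sum_{i\le\ell}\{h(U_i)-\E h(U_i)\}\le2\,\E\sup_h\sum_{i\le\ell}\xi_ih(U_i).
\]
Second, $\E\max_{v\in A}\sum_{i\le\ell}\xi_iv_i\le\sqrt{2\ell\log|A|}$ for finite $A\subset[0,1]^\ell$. Third, a class of sets with VC dimension $V$ picks out at most $(J+1)^V$ subsets of $J$ points (Sauer's lemma).

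\begin{lemma}\label{lem:stoch}
For each $t$, $\ \E\sup_{f\in\mathcal G}\{H^t_{n,a}(f)-H^t_a(f)\}\lesssim\sqrt{\mathcal C_n/n}$.
\end{lemma}

\begin{proof}
We first show that, on any $n$ points, every $f\in\mathcal G$ is uniformly within $a/n$ of one of $\exp\{O(\mathcal C_n)\}$ functions. If $R<\infty$, we use a grid of parameters, as in \citet{SchmidtHieber2020}. The bounds $|\sigma(u)|\le|u|$ and $|\sigma'|\le2$ show that the neurons in hidden layer $i$ are at most $(SR)^i$ in absolute value, and hence that each partial derivative of the output with respect to a parameter is at most $(2SR)^D$. A grid in $[-R,R]^S$ of mesh $a/\{nS(2SR)^D\}$ therefore suffices, and the logarithm of its size is $O\{SD\log(nSR/a)\}$. For any $R$, we may instead group the functions by the indicators $I\{f(\bx_i)>ja/n\}$, where $i\le n$ and $j$ is an integer with $|j|\le Bn/a+1$. Two functions in one group differ by at most $a/n$ at each $\bx_i$. By Sauer's lemma, the logarithm of the number of groups is $O\{V\log(n/a)\}$.

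Now put $\ell=\lfloor n/2\rfloor$ and $h_f(Z_i,Z_j)=I(y_{ti}>y_{tj})s(f(\bx_i)-f(\bx_j);a)$. The statistic $H^t_{n,a}(f)$ is the average, over all orderings of the sample, of $\ell^{-1}\sum_{i\le\ell}h_f(Z_{2i-1},Z_{2i})$, which is a mean of independent terms. By convexity of the supremum and symmetrization, the expectation in the lemma is at most
\[
\frac2\ell\,\E\sup_{f\in\mathcal G}\sum_{i\le\ell}\xi_ih_f(Z_{2i-1},Z_{2i}).
\]
Condition on the sample and replace $f$ by its representative from the first paragraph. This changes each $h_f$ by at most $1/(2n)$, because $s(\cdot\,;a)$ is $1/(4a)$-Lipschitz. The maximal inequality then gives the bound $O(\sqrt{\mathcal C_n/\ell})+1/n$.
\end{proof}

\subsection*{C.3\quad Completion of the Proof}

Let $\boldsymbol g$ be as in Lemma~\ref{lem:approx}. Since $L_n(\hat\bff)\le L_n(\boldsymbol g)+1/n$ and the penalty is nonnegative,
\[
\sum_tH^t_{n,a}(\hat f_t)\ge\sum_tH^t_{n,a}(g_t)-2d\lambda_n-1/n .
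\]
Take expectations, using $\E H^t_{n,a}(g_t)=H^t_a(g_t)$ on the right and Lemma~\ref{lem:stoch} on the left. Proposition~\ref{prop:compare}(ii) and Lemma~\ref{lem:approx} then give
\begin{align*}
\E\sum_t\{\bar H^t-H^t_a(\hat f_t)\}
&\lesssim\sum_t\{\bar H^t-H^t_a(g_t)\}+T\sqrt{\mathcal C_n/n}+\lambda_n\\
&\lesssim T(m^{-\beta/d}+a)+T\sqrt{\mathcal C_n/n}+\lambda_n .
\end{align*}
As $H^t_a(f_t^*)\le\bar H^t$, this bounds the smoothed excess risk. As $H^t(f_t^*)\le\bar H^t$, Proposition~\ref{prop:compare}(i) gives the same bound for the unsmoothed excess risk. This proves Theorem~\ref{thm:main}.

In both cases of Corollary~\ref{cor:source}, $\mathcal C_n$ is at most a constant multiple of $SD\log S\,\log(n/a)$. The corollary follows from \eqref{eq:amgm}, $a\le2a\log a^{-1}$ and $\lambda_n\le\lambda_n\sqrt p$. \qed

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2019)]{Bartlett2019}
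Bartlett, P.~L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research} \textbf{20}(63), 1--17.

\bibitem[Bartlett et~al.(2006)]{Bartlett2006}
Bartlett, P.~L., Jordan, M.~I., and McAuliffe, J.~D. (2006). Convexity, classification, and risk bounds. \emph{Journal of the American Statistical Association} \textbf{101}, 138--156.

\bibitem[Boucheron et~al.(2005)]{Boucheron2005}
Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} \textbf{9}, 323--375.

\bibitem[Cl\'emen\c{c}on et~al.(2008)]{Clemencon2008}
Cl\'emen\c{c}on, S., Lugosi, G., and Vayatis, N. (2008). Ranking and empirical minimization of $U$-statistics. \emph{Annals of Statistics} \textbf{36}, 844--874.

\bibitem[De~Ryck et~al.(2021)]{DeRyck2021}
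De~Ryck, T., Lanthaler, S., and Mishra, S. (2021). On the approximation of functions by tanh neural networks. \emph{Neural Networks} \textbf{143}, 732--750.

\bibitem[Ding et~al.(2026)]{Ding2026}
Ding, Y., Li, R., Liu, J., and Xue, L. (2026). Mitigating the curse of dimensionality in uniform convergence of deep neural networks via smooth activations. arXiv:2606.05599.

\bibitem[Han(1987)]{Han1987}
Han, A.~K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. \emph{Journal of Econometrics} \textbf{35}, 303--316.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} \textbf{58}, 13--30.

\bibitem[Jiao et~al.(2023)]{Jiao2023}
Jiao, Y., Shen, G., Lin, Y., and Huang, J. (2023). Deep nonparametric regression on approximate manifolds: nonasymptotic error bounds with polynomial prefactors. \emph{Annals of Statistics} \textbf{51}, 691--716.

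\bibitem[Karpinski and Macintyre(1997)]{Karpinski1997}
Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{Journal of Computer and System Sciences} \textbf{54}, 169--176.

\bibitem[Kidger and Lyons(2020)]{Kidger2020}
Kidger, P. and Lyons, T. (2020). Universal approximation with deep narrow networks. In \emph{Proceedings of the 33rd Conference on Learning Theory}.

\bibitem[Li et~al.(2026)]{Li2026}
Li, H., Wang, T., Zhang, S., and Ma, S. (2026). Deep multitask learning for mixed-type outcomes with shared sparsity. arXiv:2607.00995.

\bibitem[Lin et~al.(2017)]{Lin2017}
Lin, H.~W., Tegmark, M., and Rolnick, D. (2017). Why does deep and cheap learning work so well? \emph{Journal of Statistical Physics} \textbf{168}, 1223--1247.

\bibitem[Liu et~al.(2026)]{Liu2026}
Liu, Y., Wang, Z., Wu, L., and Zhang, S. (2026). Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations. arXiv:2602.19691.

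\bibitem[Lu et~al.(2021)]{Lu2021}
Lu, J., Shen, Z., Yang, H., and Zhang, S. (2021). Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis} \textbf{53}, 5465--5506.

\bibitem[Mhaskar(1996)]{Mhaskar1996}
Mhaskar, H.~N. (1996). Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Computation} \textbf{8}, 164--177.

\bibitem[Schmidt-Hieber(2020)]{SchmidtHieber2020}
Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics} \textbf{48}, 1875--1897.

\bibitem[Wang et~al.(2024)]{Wang2024}
Wang, T., Zhang, S., Zhang, S., Huang, J., and Ma, S. (2024). Deep transformation model. arXiv:2410.19226.

\bibitem[Yarotsky(2017)]{Yarotsky2017}
Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} \textbf{94}, 103--114.

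\end{thebibliography}

\end{document}
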